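# Exact tradeoffs between recurrence and sampled self-attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention can slow the vanishing of gradients in recurrent networks from an exponential to a polynomial rate. Kerg et al. state a $1/T$ rate for uniform attention over $T$ steps, at the cost of quadratically many skip connections. We determine how far the rate and the cost can be improved by attending to $\kappa$ sampled states per step. In their linear model, we find the exact exponent of the typical gradient for every $\kappa$, every nonzero eigenvalue in the open unit disc, and every polynomial age of the target state. It equals the exponent of dense attention, clipped to an explicit interval. Sampling can therefore lose to dense attention, match it, or beat it polynomially. For a fixed target state, one sample per step beats $1/T$ once the spectral radius exceeds $0.126$. We also prove a matching limit for nonlinear networks under any independent, exchangeable sparse attention. These results give a sharp threshold on the sparsity needed for a $1/T$ guarantee.

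## 1 Introduction

Learning a long-term dependency requires an error signal to travel far back in time. In a contractive recurrent network this signal decays exponentially [1]. Self-attention adds skip connections that shorten the journey, but each of them has a computational cost.

Kerg et al. [2] quantify this tradeoff in two cases. If all past states are equally relevant, they state that uniform attention gives gradients of size $\Omega(1/T)$. If attention is $\kappa$-sparse and the relevant state can be reached by a chain of bounded depth $d$, they obtain $\Omega(1/\kappa^d)$, provided the recurrent matrix has a positive eigenvalue. They regard the first case as unsuited to sparsification. Yet it describes the start of training, when a network does not know which states to select.

We ask what happens if uniform attention is sparsified anyway, by sampling. The *expected* gradient does not change, but the expectation can be misleading in both directions. It may be carried by paths that almost never exist. It may also be small because of cancellations that hold only on average.

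Our contribution is the *exact exponent of the typical gradient*, with matching upper and lower bounds. As an example, take the scalar recurrent weight $-1/\sqrt2$. Dense uniform attention gives a gradient of order $T^{-\sqrt2}$, while one sampled state per step gives $T^{o(1)}$. In the other direction, keeping the $1/T$ rate for a state near time $T^{1-y}$ requires a number of samples exponential in $1/y$.

Section 2 reviews related work. Section 3 states the theorems, and Section 4 derives the thresholds. All proofs are in the Appendix.

## 2 Background

Sparse attention over recurrent states was developed by Ke et al. [3]. Sampled attention appears in hard attention [4], and random attention edges appear in BigBird [5]. After [2], Horbatko [6] computed the exact power-law tail of dense uniform attention in a feedback loop. Oncescu et al. [7] studied gradient stability in a recurrent Transformer layer with uniform attention. These two computations use deterministic weights, so they do not separate typical from expected gradients.

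With recurrent weight $1$ and $\kappa=1$, our recursion becomes the Ulam–Kac adder. Its moments are studied in [8, 9], and [8] observes numerically that a typical realization grows more slowly than the mean. Related sequences are treated in [10]. We work with weights inside the unit disc. Shortest paths in a closely related random graph were determined by Devroye and Janson [11].

The form of our answer comes from directed polymers. Freezing on trees is due to Derrida and Spohn [12]. The three phases for complex weights are due to Cook and Derrida [13] and Derrida, Evans and Speer [14]. For a fixed target state, our function $\theta$ is the spectral function of a kinetic-type equation [15, 16]. We borrow fractional moments and characteristic functions from these literatures.

The tree theorems do not apply directly. Our gradient paths merge, their phases are determined by their lengths, and all of them must end at one prescribed state. The main work is to rule out excess cancellation under these dependencies.

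## 3 Theoretical analysis of gradient exponents

We use the network of [2]:

$$h_{u+1}=\phi(Vs_u+Ux_{u+1}+b),\qquad s_u=h_u+\sum_{i=1}^u\alpha_{i,u}h_i .$$

As in the proofs of [2], the weights $\alpha_{i,u}$ are not differentiated. Except in Theorem 2, $\phi$ is the identity and $V$ is diagonalizable, with eigenvalues satisfying $0<|\lambda|<1$.

### 3.1 Preliminaries

**Definitions:**

- *Dense attention* has $\alpha_{i,u}=1/u$.
- *Sampled attention* has $\alpha_{i,u}=\frac1\kappa\#\{a\le\kappa: I_{u,a}=i\}$. Here $\kappa\ge1$ is fixed, and the $I_{u,a}$ are independent and uniform on $\{1,\dots,u\}$.
- A target $t=t(T)\ge2$ has *age* $y\in(0,1]$ if $\ln(T/t)/\ln T\to y$. A fixed target, the case considered in [2], has age $1$.

For an eigenvalue $\lambda$, put $r=|\lambda|$, $\mu=\lambda/(1-\lambda)$ and $\sigma=\operatorname{Re}\mu$. For $\beta>0$, define

$$M(\beta)=\frac{\kappa^{1-\beta}r^\beta}{1-r^\beta},\qquad H(\beta)=M(\beta)-\beta M'(\beta),\qquad \theta(\beta)=\frac{yM(\beta)-1}{\beta}.$$

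With $w_j=\lambda^j/\kappa$, we have

$$M(\beta)=\kappa\sum_{j\ge1}|w_j|^\beta,\qquad H(\beta)=\kappa\sum_{j\ge1}|w_j|^\beta\Big(1+\beta\ln\frac1{|w_j|}\Big).\tag{1}$$

Both functions decrease strictly from $\infty$ to $0$. Since $\theta'=(1-yH)/\beta^2$, the function $\theta$ has a unique minimizer $\beta_*$. It satisfies $yH(\beta_*)=1$ and $\theta(\beta_*)=yM'(\beta_*)$. The three exponents of interest are

$$\theta_D=y\sigma-1,\qquad \theta_1=\min_{0<\beta\le1}\theta(\beta),\qquad \theta_2=\min_{0<\beta\le2}\theta(\beta).$$

Note that $\theta_2\le\theta_1$, and that these two depend on $\lambda$ only through $r$.

### 3.2 Dense attention case

We first record an elementary baseline.

**Proposition 1.** *With dense attention and a target $t\ge t_0(V)$ of age $y$,*

$$\Big\|\frac{ds_T}{dh_t}\Big\|=T^{\max_\lambda\theta_D+o(1)}.$$

*(Proof in Appendix A.2.)*

This corrects Theorem 1 of [2], whose $1/T$ bound needs an eigenvalue with $\sigma\ge0$. For example, $V=-1/2$ gives $T^{-4/3}$ for a fixed target.

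### 3.3 Sampled attention case

**Theorem 1.** *With sampled attention and a target of age $y$,*

$$\frac{\ln\|ds_T/dh_t\|}{\ln T}\longrightarrow\max_\lambda\Theta(\lambda)\quad\text{in probability},$$

*where the maximum is over the eigenvalues of $V$ and*

$$\boxed{\Theta=\min\{\theta_1,\ \max\{\theta_2,\ \theta_D\}\}.}$$

*(Proof in Appendix A.3–A.5.)*

**Intuition:** A path segment with $j$ recurrent Jacobians and one skip connection has weight $w_j$. The expected sum of $|\text{weight}|^\beta$ over all paths from $T$ to $t$ is about $T^{\beta\theta(\beta)}$. Three phases result.

- In the *frozen phase*, $\Theta=\theta(\beta_*)$. The gradient has the size of the heaviest path that is actually present.
- In the *coherent phase*, $\Theta=\theta_D$. Many paths add up and reproduce dense attention.
- In the *fluctuation phase*, $\Theta=\theta(2)$. Many paths add up like a random walk, and their sum exceeds its own expectation.

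The sparse bound in [2] uses a positive eigenvalue to exclude cancellation. Theorem 1 needs no such condition.

### 3.4 General exchangeable case

Other sparse mechanisms that treat all past states alike cannot exceed $\theta_1$, even with a nonlinearity.

**Theorem 2.** *Let $\phi$ be differentiable with $\|D\phi\|\le1$, and let $\|V\|\le r<1$ in operator norm. Suppose the probability vectors $(\alpha_{i,u})_{i\le u}$ are independent across $u$, do not depend on the states, are exchangeable in $i$, and have at most $\kappa$ nonzero entries. For a target of age $y$ and every $\varepsilon>0$, with probability tending to one,*

$$\|ds_T/dh_t\|\le T^{\theta_1+\varepsilon}\quad\text{for all inputs}.$$

*The exponent is attained by sampled attention with $V=rI$ and $\phi$ the identity. If instead $t\le T/2$ and $t=T^{1-o(1)}$, the gradient is, with probability tending to one, below any fixed power of $T$.*

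*(Proof in Appendix A.3 and A.5.)*

This covers, for instance, top-$\kappa$ attention with fresh i.i.d. continuous scores at each step.

## 4 Analysis of the tradeoff

**Corollary 1.** *Let $V$ have spectral radius $r$, and use sampled attention.*

*(i) The gradient exponent is at least $-1$ if and only if*

$$\kappa\ge\kappa_1(r,y):=\sup_{0<\beta<1}\Big(\frac{(1-\beta)(r^{-\beta}-1)}{y}\Big)^{1/(1-\beta)}.$$

*It exceeds $-1$ if $\kappa>\kappa_1$. As $y\to0$, we have $\ln\kappa_1=\frac{1-r}{ery}+O_r(1)$.*

*(ii) If $r$ is an eigenvalue, sampling attains the dense exponent if and only if*

$$\kappa\ge r^{1/(1-r)}\exp\Big(\frac{1-r}{ry}-1\Big).$$

*(iii) For $y=1$, the exponent is positive, so that gradients explode, if and only if $r^2>\kappa/(\kappa+1)$ or some eigenvalue has $\sigma>1$.*

*(Proof in Appendix A.5.)*

Part (i) is an exact exchange rate between recurrence and attention, and it depends on $V$ only through $r$. For $\kappa=y=1$, evaluating the formulas puts the thresholds in (i) and (ii) at $r\approx0.1254$ and $r\approx0.262$. The table gives further values for $\kappa=y=1$.

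| $\lambda$ | Dense exponent | Sampled exponent | Phase |
|---|---|---|---|
| $0.1$ | $-0.89$ | $-1.11$ | frozen |
| $0.4$ | $-0.33$ | $-0.33$ | coherent |
| $-0.3$ | $-1.23$ | $-0.58$ | frozen |
| $-1/\sqrt2$ | $-1.41$ | $0$ | fluctuation |
| $-0.9$ | $-1.47$ | $1.63$ | fluctuation |

The last row shows that an unbiased sparsification can turn vanishing gradients into exploding ones.

## 5 Conclusion & Discussion

For states of any fixed positive age, linearly many skip connections suffice to reach or beat the $1/T$ rate. The required sparsity is known exactly and diverges as the age tends to zero. For states in the middle of the sequence, Theorem 2 confirms the caution expressed in [2].

The lower bounds on the gradient are for linear networks, and all results concern attention that does not depend on content. Sampling reduces the number of skip connections, but every state must still be stored. It remains open how the exponents change once training correlates the attention weights with the states.

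## Broader Impact

This work is theoretical. Its thresholds may help in choosing the sparsity and initialization of attentive recurrent models.

---

# Appendix A: Proofs

## A.1 Notational convention

For $0<|\lambda|<1$, a weight $g\in\mathbb C$ and a forcing sequence $\psi$, consider

$$X_1=\psi_1,\qquad X_{u+1}=\lambda X_u+g\sum_{a=1}^\kappa X_{I_{u,a}}+\psi_{u+1}.\tag{2}$$

Write its solution as $X_v=(G\psi)_v=\sum_uG(v,u)\psi_u$, and put $S(v,u)=\sum_{i\le v}G(i,u)$. The variable $G(v,u)$ depends only on the samples drawn at times $u,\dots,v-1$.

Bars refer to the dense recursion, in which the sum in (2) is replaced by $\frac\kappa u\sum_{i\le u}X_i$. Thus $\bar G=\mathbb EG$. For general $g$ we set $\mu=\kappa g/(1-\lambda)$ and $\sigma=\operatorname{Re}\mu$.

Unless stated otherwise, $g=\lambda/\kappa$, $X_v=G(v,t)$ and $S_v=S(v,t)$. On the $\lambda$-eigenspace, $ds_T/dh_t$ acts as $X_{T+1}/\lambda$. It therefore suffices to find the exponent of $|X_T|$.

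Let $\mathcal F_v$ be generated by the samples drawn before time $v$, so that it determines $X_1,\dots,X_v$. "Whp" means with probability tending to one as $T\to\infty$. Constants may depend on fixed parameters, but never on time indices. Since $1\le v/u\le1+v-u$ for $u\le v$, the sums of $|\lambda|^{v-u}(v/u)^A$ over either index are bounded, for any fixed real $A$. We use this without comment.

## A.2 Preliminary results

We use three standard inequalities.

**(BE)** [17] For martingale differences $D_k$ and $1\le\beta\le2$, we have $\mathbb E|\sum D_k|^\beta\le C\sum\mathbb E|D_k|^\beta$. The complex case follows from the real one.

**(KR)** [18] Let $\mathcal Q(Y,\rho)=\sup_x\mathbb P(x\le Y\le x+\rho)$. For independent real variables $Y_k$,

$$\mathcal Q\Big(\sum Y_k,\rho\Big)\le C\Big(\sum\big(1-\mathcal Q(Y_k,\rho)\big)\Big)^{-1/2}.$$

**(E)** Let $Y_k\in[0,2]$ be adapted, let $0<\delta<1$ and let $K>0$. With probability at least $1-e^{-\delta K}$, for all $n$,

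$$\sum_{k\le n}Y_k\ge(1-\delta)\sum_{k\le n}\mathbb E[Y_k\mid\text{past}]-K.$$

This follows from $e^{-\delta Y}\le1-\delta(1-\delta)Y$ and the maximal inequality for nonnegative supermartingales.

Put $\Delta_u(x)=g\sum_a\big(x_{I_{u,a}}-\frac1u\sum_{i\le u}x_i\big)$. For deterministic $\psi$, let $X=G\psi$ and $\bar X=\bar G\psi$. Treating the difference between the two recursions as a forcing term gives

$$X_v-\bar X_v=\sum_{u<v}\bar G(v,u+1)\Delta_u(X)\tag{3}$$

and

$$X_v-\bar X_v=\sum_{u<v}G(v,u+1)\Delta_u(\bar X).\tag{4}$$

The terms are martingale differences, for increasing $u$ in (3) and for decreasing $u$ in (4).

For $X=G(\cdot,t)$ and $i>v\ge t$, treating the states up to time $v$ as a forcing term gives

$$X_i=\lambda G(i,v+1)X_v+g\sum_{u=v}^{i-1}G(i,u+1)\sum_a1_{\{I_{u,a}\le v\}}X_{I_{u,a}}.\tag{5}$$

**Lemma 1.** *For any $g$, uniformly in $v\ge t\ge1$,*

$$\bar G(v,t)=\lambda^{v-t}+O\Big(\frac{(v/t)^\sigma}{v}\Big),\qquad \bar S(v,t)=\frac{(v/t)^\mu-\lambda^{v-t+1}}{1-\lambda}+O\Big(\frac{(v/t)^\sigma}{t}\Big).$$

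*Proof.* Let $K_v=\max_{t\le i\le v}(i/t)^{-\sigma}|\bar S_i|$. Unrolling the recursion gives

$$\bar X_v=\lambda^{v-t}+\kappa g\sum_{i=t}^{v-1}\lambda^{v-1-i}\frac{\bar S_i}{i}=\lambda^{v-t}+O\Big(K_v\frac{(v/t)^\sigma}{v}\Big).\tag{6}$$

The quantity $R_i=\bar S_i+\frac\lambda{1-\lambda}\bar X_i$ satisfies $R_t=\frac1{1-\lambda}$ and $R_{i+1}=R_i+\mu\bar S_i/i$. The increment of $(i/t)^{-\mu}R_i$ is therefore

$$(i/t)^{-\mu}\Big[\frac\mu i(\bar S_i-R_i)+O\Big(\frac{|R_i|+|\bar S_i|}{i^2}\Big)\Big]=O\Big(\frac{|\lambda|^{i-t}(i/t)^{-\sigma}}{i}+\frac{K_i}{i^2}\Big).$$

Summing, we get

$$(v/t)^{-\mu}R_v=\frac1{1-\lambda}+O\Big(\frac1t+\sum_{t\le i<v}\frac{K_i}{i^2}\Big).\tag{7}$$

Hence $(v/t)^{-\sigma}|\bar S_v|\le C+C\sum_{t\le i<v}K_i/i^2+CK_v/v$. For large $v$ the last term is at most $K_v/2$, and the finitely many remaining pairs $t\le v$ only affect $C$. Gronwall's inequality shows that $K_v$ is uniformly bounded. Now (6) and (7) give both claims. ∎

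*Proof of Proposition 1.* Substituting the estimate for $\bar S$ into the sum in (6) gives

$$\bar G(T,t)=\frac{(T/t)^\mu}{T}\Big(\frac\mu{1-\lambda}+O(1/t)+o(1)\Big).$$

Since $\mu\ne0$, the bracket is bounded away from zero for $t\ge t_0$ and large $T$. ∎

## A.3 Upper bounds

**Lemma 2.** *Under the assumptions of Theorem 2, there are random variables $Y_v$, not depending on the inputs, such that $\|dh_v/dh_t\|\le Y_v$ and $\|ds_v/dh_t\|\le Y_{v+1}/r$. For $0<\beta\le1$,*

$$\mathbb EY_v^\beta\le r^{\beta(v-t)}+Cv^{-1}(v/t)^{M(\beta)}.$$

*For sampled attention and $r=|\lambda|$, also $|X_v|\le Y_v$.*

*Proof.* Set $Y_i=0$ for $i<t$, $Y_t=1$, and $Y_{u+1}=r(Y_u+\sum_i\alpha_{i,u}Y_i)$ for $u\ge t$. The comparisons follow by induction.

Exchangeability and concavity give $\mathbb E\alpha_{i,u}^\beta\le\kappa^{1-\beta}/u$. By subadditivity of $x^\beta$ and independence,

$$\mathbb EY_{u+1}^\beta\le r^\beta\,\mathbb EY_u^\beta+\frac{r^\beta\kappa^{1-\beta}}{u}\sum_{i\le u}\mathbb EY_i^\beta .$$

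Apply Lemma 1 with the parameters $(\lambda,g)$ replaced by $(r^\beta,(r/\kappa)^\beta)$, for which $\mu=M(\beta)$. ∎

For $\beta>1$, applying (BE) at every step would lose a power of $T$. We apply it once per long block $[v,Lv]$.

**Lemma 3.** *Let $1<\beta\le2$, let $L\ge2$ be an integer, and let $v\ge v_*(L)$.*

*(a) For $v\le u\le Lv$, we have $\sum_{i\le Lv}\mathbb E|G(i,u)|^\beta\le CL^{M(\beta)}$, with $C$ independent of $L$.*

*(b) If $\psi_{u+1}=1/u$ for $v\le u<Lv$ and $\psi$ vanishes elsewhere, then $\sum_{i\le Lv}\mathbb E|(G\psi)_i|^\beta\le C_Lv^{1-\beta}$.*

*Proof.* First take any $g$ and any deterministic $\psi$ supported in $[v,Lv]$. Put $A_k=\sum_{i\le k}\mathbb E|(G\psi)_i|^2$, so that $\mathbb E|\Delta_u(G\psi)|^2\le\kappa|g|^2A_u/u$. By Lemma 1, for $v\le u\le Lv$,

$$\sum_{i\le Lv}|\bar G(i,u)|^2\le\frac1{1-|\lambda|^2}+O_L(1/v).$$

Let $m=\kappa|g|^2/(1-|\lambda|^2)$. Orthogonality in (3) gives, for $k\le Lv$,

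$$A_k\le\sum_{i\le Lv}|(\bar G\psi)_i|^2+\big(m+O_L(1/v)\big)\sum_{v\le u<k}\frac{A_u}{u}.$$

By Gronwall's inequality, for large $v$,

$$A_{Lv}\le2L^m\sum_{i\le Lv}|(\bar G\psi)_i|^2.\tag{8}$$

For (a), let $G'$ use the same samples and the parameters $(r^{\beta/2},(r/\kappa)^{\beta/2})$. Subadditivity gives $|G|^{\beta/2}\le G'$. For these parameters $m=M(\beta)$, so (8) with a unit forcing at $u$ proves the claim.

For (b), Lemma 1 gives $|(\bar G\psi)_i|\le C_L/v$. Hence $A_{Lv}\le C_L/v$. Hölder's inequality bounds the required sum by $(Lv)^{1-\beta/2}A_{Lv}^{\beta/2}$. ∎

**Lemma 4.** *Let $1<\beta\le2$ and $Q_v=\sum_{i\le v}\mathbb E|X_i|^\beta$. For every $\varepsilon>0$, uniformly in $v\ge t\ge1$,*

$$Q_v\le C(v/t)^\varepsilon\Big[(v/t)^{M(\beta)}+v^{1-\beta}(v/t)^{\beta\sigma}\Big].\tag{9}$$

*If $2\sigma>M(2)$, then also*

$$\mathbb E|S(v,t)|^2\le C(v/t)^{2\sigma}.\tag{10}$$

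*Proof.* Sum (3) over times up to $v$, and apply (BE) and Lemma 1:

$$\mathbb E|S_v|^\beta\le C(v/t)^{\beta\sigma}+C\sum_{u=t}^{v-1}(v/u)^{\beta\sigma}\frac{Q_u}{u}.\tag{11}$$

In (5), the inner sum has conditional mean $\kappa S_v/u$ given $\mathcal F_v$. Its $\beta$-th moment is at most $CQ_v/u$. After centering, the terms are martingale differences for decreasing $u$. Moreover, $G(i,u+1)$ is independent of $\mathcal F_{u+1}$.

Apply (BE) and Lemma 3(a) to the centered terms, Lemma 3(a) to the first term of (5), and Lemma 3(b) to the means. This gives

$$Q_{Lv}\le CL^{M(\beta)}(1+\ln L)\,Q_v+C_Lv^{1-\beta}\,\mathbb E|S_v|^\beta,$$

with $C$ independent of $L$. Fix $L$ so large that the first coefficient is at most $L^A$, where $A=M(\beta)+\varepsilon/2$.

Put $v_k=L^k\max(t,v_*)$ and $q_k=Q_{v_k}$, so that $1\le q_0\le C$. Also put

$$\delta=\beta-1,\qquad D=\max(A,\beta\sigma-\delta),\qquad B_k=\sum_{l\le k}L^{-l(D+\delta)}q_l .$$

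By (11),

$$q_{k+1}\le L^Aq_k+Ct^{-\delta}L^{-k\delta}\sum_{l\le k}L^{(k-l)\beta\sigma}q_l\le L^Aq_k+Ct^{-\delta}L^{kD}B_k .$$

Iteration yields

$$q_k\le L^{kA}q_0+Ckt^{-\delta}L^{kD}B_{k-1}.$$

It follows that $B_k\le(1+CkL^{-k\delta})B_{k-1}$, so $B_k$ is bounded. The last display and the monotonicity of $Q$ give (9).

If $2\sigma>M(2)$, then (9) with $\beta=2$ gives $Q_u\le C(u/t)^{2\sigma-\eta}$ for some $\eta>0$. Substituting into (11) proves (10). ∎

## A.4 Lower bounds

### A.4.1 Overview

We measure how dispersed the numbers $X_1,\dots,X_v$ are at scale $1/|\xi|$. For $\xi\in\mathbb C$, define

$$\Phi_v(\xi)=\sum_{i\le v}e^{\mathrm i\operatorname{Re}(\xi X_i)},\qquad F_v(\xi)=v-|\Phi_v(\xi)|=\min_{\varphi\in\mathbb R}\sum_{i\le v}\big(1-\cos(\operatorname{Re}(\xi X_i)-\varphi)\big).$$

The triangle inequality and $1-\cos2x\le4(1-\cos x)$ give

$$0\le F_{v+1}(\xi)-F_v(\xi)\le2,\qquad F_v(\xi/2)\ge F_v(\xi)/4.\tag{12}$$

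In particular, later cancellations cannot reduce $F$. We show that dispersion appears, then multiplies, and finally forces $|X_T|$ to be large. The coherent phase needs a larger initial dispersion, which we obtain from the running mean.

### A.4.2 Estimating the dispersion

For $u\ge t$ and fixed $J$,

$$X_{u+J}=\lambda^JX_u+\sum_{j=1}^Jw_j\sum_aX_{I_{u+J-j,a}}.\tag{13}$$

With probability $1-O_J(1/u)$, all $\kappa J$ indices in (13) are at most $u$. Given this event and $\mathcal F_u$, they are independent and uniform on $\{1,\dots,u\}$. So $z=e^{\mathrm i\operatorname{Re}(\xi X_{u+J})}$ satisfies

$$\big|\mathbb E[z\mid\mathcal F_u]\big|\le\prod_{j\le J}\Big(1-\frac{F_u(w_j\xi)}{u}\Big)^\kappa+O_J(1/u),\tag{14}$$

with no error term when $J=1$. Writing $\Phi=\Phi_{u+J-1}(\xi)$, we also have

$$F_{u+J}(\xi)-F_{u+J-1}(\xi)=1+|\Phi|-|\Phi+z|\ge\frac{|\Phi|-\operatorname{Re}(\Phi^*z)}{1+|\Phi|},\tag{15}$$

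where $^*$ is complex conjugation.

If $F_u(\xi)\le u/2$, then $|\Phi_u|\ge u/2$. Since $|\Phi-\Phi_u|\le J$, the right side of (15) then equals $1-\operatorname{Re}(\Phi_u^*z)/|\Phi_u|+O_J(1/u)$. Thus, when $F_u(\xi)\le u/2$,

$$\mathbb E\big[F_{u+J}(\xi)-F_{u+J-1}(\xi)\mid\mathcal F_u\big]\ge1-\exp\Big(-\frac\kappa u\sum_{j\le J}F_u(w_j\xi)\Big)-O_J(1/u).\tag{16}$$

From now on, let $\ell=\lceil\ln T\rceil$, $t_1=t\ell$ and $t_2=t\ell^2$.

**Lemma 5.** *Whp, $F_{t_2}(\pi/w_1)\ge\frac14\ln\ell$.*

*Proof.* Since $t\ge2$, we have $F_t(\pi)=t-|t-2|=2$. Put $\xi=\pi/w_1$. If $|\Phi_u(\xi)|<1$ for some $u\in[t_1,t_2)$, then $F_{t_2}(\xi)\ge t_1-1$, which suffices.

Whenever $|\Phi_u(\xi)|\ge1$, inequalities (14) and (15) with $J=1$ show that the next increment has conditional mean at least $\frac12\cdot\frac2u$. These lower bounds sum to at least $\ln\ell$ over $[t_1,t_2)$. Apply (E) with $\delta=\frac12$ and $K=\frac14\ln\ell$. ∎

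**Lemma 6.** *Fix $\beta,\varepsilon>0$. There are an integer $L\ge2$, a number $w\in\mathbb C$ with $|w|\ge L^{M'(\beta)}$, and $c\in(0,1)$ with the following property. Put $N=L^{H(\beta)-\varepsilon}$. If $v\ge t$, $1/c\le f\le cv$ and $\xi$ is $\mathcal F_v$-measurable, then on the event $F_v(\xi)\ge f$,*

$$\mathbb P\big(F_{Lv}(\xi/w)<Nf\mid\mathcal F_v\big)\le Ce^{-cf}.$$

*Proof.* Let $\tau=\ln L$ and $n_j=\lfloor\kappa\tau|w_j|^\beta\rfloor$. Choose $J$ so that $n_j=0$ for $j>J$, and put $w=\prod_jw_j^{n_j}$. Since $\ln|w_j|<0$, we have $\ln|w|\ge\tau M'(\beta)$.

For multi-indices $\mathbf 0\le\mathbf m\le\mathbf n$, define

$$P_{\mathbf m}(s)=\prod_j\frac{(\kappa s)^{m_j}}{m_j!},\qquad \xi_{\mathbf m}=\xi\prod_jw_j^{-m_j}.$$

Then $P'_{\mathbf m}=\kappa\sum_{j:m_j\ge1}P_{\mathbf m-\mathbf e_j}$, and $w_j\xi_{\mathbf m}=\xi_{\mathbf m-\mathbf e_j}$ when $m_j\ge1$.

Every factor of $P_{\mathbf n}(\tau)$ is at least $1$. By Stirling's formula, $\tau^{-1}$ times the logarithm of the $j$-th factor tends to the $j$-th term of $H(\beta)$ in (1). We may therefore fix $L$ such that $P_{\mathbf n}(\tau)\ge2N$.

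Take a small $\delta>0$, and suppose $1/\delta\le f\le\delta v$. The constants below do not depend on $\delta$. Apply (E), with $K=\delta f/J$, to the increments of each $F(\xi_{\mathbf m})$ in each residue class modulo $J$. Outside an event of conditional probability at most $Ce^{-\delta^2f/J}$, we obtain for all $i\ge v$ and all $\mathbf m$

$$F_i(\xi_{\mathbf m})\ge(1-\delta)\sum_{u=v}^{i-J}\mathbb E\big[F_{u+J}(\xi_{\mathbf m})-F_{u+J-1}(\xi_{\mathbf m})\mid\mathcal F_u\big]-\delta f.\tag{17}$$

We claim that (17) implies

$$F_i(\xi_{\mathbf m})\ge f\big(P_{\mathbf m}(\ln(i/v))-C_{\mathbf m}\delta\big)\qquad(v\le i\le Lv).\tag{18}$$

We use induction on $\sum_jm_j$. For $\mathbf m=\mathbf 0$, the claim follows from monotonicity.

Let $\mathbf m\ne\mathbf 0$. If $F_u(\xi_{\mathbf m})>u/2$ for some $u\in[v,i]$, then $F_i(\xi_{\mathbf m})\ge f/(2\delta)$, which suffices for small $\delta$. Otherwise (16) applies to every term of (17). Use the induction hypothesis, the inequality $1-e^{-x}\ge x-x^2$ for $|x|\le1$, and the bounds $f/u\le\delta$ and $1\le\delta f$. The term indexed by $u$ is then at least

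$$\frac fu\big(P'_{\mathbf m}(\ln(u/v))-C\delta\big).$$

Comparing the sum with an integral costs $O(f/v)=O(\delta f)$. Since $P_{\mathbf m}(0)=0$, this proves (18).

Finally, take $\mathbf m=\mathbf n$ and $i=Lv$. Choose $\delta$ small enough that $C_{\mathbf n}\delta\le N$, and set $c=\delta^2/J$. ∎

**Proposition 2.** *Let $v=v(T)\ge t$ satisfy $\ln(T/v)/\ln T\to y'\in(0,1]$. Let $f=f(T)\to\infty$ satisfy $\ln f/\ln T\to\gamma$. Suppose $\xi\neq0$ is $\mathcal F_v$-measurable and $F_v(\xi)\ge f$ whp. If $\gamma+y'H(\beta)>1$, then for every $\varepsilon>0$, whp,*

$$|X_T|\ge|\xi|^{-1}\,T^{\,y'M'(\beta)+\frac12(\gamma+y'H(\beta)-1)-\varepsilon}.$$

*Proof.* Since $F_v\le v$, we have $\gamma\le1-y'$. Take $\varepsilon$ so small that $\gamma+y'(H(\beta)-\varepsilon)>1$. Then $H(\beta)-\varepsilon>1$, so $N\ge L$ in Lemma 6.

**Step 1: reaching a positive fraction of the states.** Put $v_k=L^kv$, and let $n$ be the largest index with $v_n\le T/2$. Start from $f_0=\min(f,cv)$ and $\xi_0=\xi$. Let $b_k\ge0$ be the least integer with $Nf_k4^{-b_k}\le cv_{k+1}$, and set

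$$f_{k+1}=Nf_k4^{-b_k},\qquad \xi_{k+1}=\xi_k/(2^{b_k}w).$$

Then $f_{k+1}\ge\min(Nf_k,cv_{k+1}/4)$. By induction,

$$f_k\ge\min(N^kf_0,\,cv_k/4)\ge L^kf_0/4.$$

The failure probabilities in Lemma 6 therefore sum to $o(1)$. Together with (12), this shows that whp $F_{v_k}(\xi_k)\ge f_k$ for all $k\le n$.

For large $T$ we have $N^nf_0\ge T$, so $f_n\ge c_1T$ for a constant $c_1>0$. Also $4^{\sum_{k<n}b_k}=N^nf_0/f_n\ge N^nf_0/T$. Hence

$$\frac{|\xi|}{|\xi_n|}\ge|w|^n\Big(\frac{N^nf_0}{T}\Big)^{1/2}\ge T^{\,y'M'(\beta)+\frac12(\gamma+y'H(\beta)-1)-\varepsilon/2-o(1)}.\tag{19}$$

**Step 2: anti-concentration.** Fix a new integer $J$, and put $u=T-J$ and $R=\sqrt{c_1}/|\xi_n|$. Whp, $F_u(\xi_n)\ge c_1u$. If a fraction $q$ of $X_1,\dots,X_u$ lies outside some disc of radius $R$, the cosine formula for $F$ gives $c_1\le c_1/2+2q$. So $q\ge c_1/4$ for every such disc.

Condition on $\mathcal F_u$ and on all indices in (13) being at most $u$. Then $X_T$ is a constant plus $\kappa J$ independent terms. Each term lies in any given disc of radius $\rho=|w_J|R$ with probability at most $1-c_1/4$.

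Consequently, either the real or the imaginary part of each term has $\mathcal Q(\cdot,\rho)\le1-c_1/8$. The same choice works for at least half of the terms. By (KR),

$$\mathbb P\big(|X_T|\le|w_J|R/2\big)\le C(c_1J)^{-1/2}+o(1).$$

For fixed $J$, the factor $|w_J|\sqrt{c_1}/2$ is absorbed by the slack between (19) and the claimed bound. Let $T\to\infty$ and then $J\to\infty$. ∎

### A.4.3 Estimating the running mean

**Proposition 3.** *If $\beta_*>1$ and $\theta_D>\theta_2$, then for every $\varepsilon>0$, whp $|X_T|\ge T^{\theta_D-\varepsilon}$.*

*Proof.* Put $\beta=\min(2,\beta_*)>1$. The inequality $\theta_D>\theta(\beta)$ implies $\sigma>M(\beta)/\beta\ge M(2)/2>0$, so (10) holds.

Assume first that $\mu\ne1$. Since $\ln2/\ln3$ is irrational, some $p\in\{2,3\}$ has $p^{\mu-1}\ne1$. Take $y'\in(0,y)$ so small that

$$(y-y')\sigma-(1-y')>\frac{(y-y')M(\beta)-(1-y')}{\beta}.\tag{20}$$

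Set $v=\lfloor T^{1-y'}\rfloor$ and

$$Z_u=\frac{S(pv,u)}{pv}-\frac{S(v,u)}{v},\qquad z=\frac{(p^{\mu-1}-1)v^{\mu-1}}{1-\lambda},\qquad \tilde Z_u=\frac{u^\mu Z_u}{z}.$$

By Lemma 1 and (10), uniformly for $t_1<u\le t_2$, we have $\mathbb E\tilde Z_u=1+o(1)$ and $\mathbb E|\tilde Z_u|^2\le C$.

**Step 1: many later targets have a large $Z_u$.** Let $\Lambda=\sum_{t_1<u\le t_2}1/u$, which tends to infinity, and let $\psi_u=u^{\mu-1}1_{\{t_1<u\le t_2\}}$. Lemma 1 gives

$$|(\bar G\psi)_i|\le C\Lambda\, i^{\sigma-1}1_{\{i>t_1\}}.$$

For $v'\in\{v,pv\}$, sum (4) over times up to $v'$. Orthogonality and (10) give

$$\operatorname{Var}\Big(\sum_u\psi_uS(v',u)\Big)\le C\Lambda^2\sum_{u>t_1}\frac{(v/u)^{2\sigma}}{u}\sum_{t_1<i\le u}i^{2\sigma-2}\le\frac{C\Lambda^2v^{2\sigma}}{t_1}.$$

Therefore $\Lambda^{-1}\sum_{t_1<u\le t_2}\tilde Z_u/u\to1$ in probability.

Call $u\in(t_1,t_2]$ *good* if $|\tilde Z_u|\ge\frac12$. Whp, $\sum_{\rm good}|\tilde Z_u|/u\ge\Lambda/4$. By Markov's inequality, whp $\sum_{\rm good}|\tilde Z_u|^2/u\le\Lambda^{3/2}$. Cauchy–Schwarz then gives

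$$\sum_{\rm good}\frac1u\ge\frac{\sqrt\Lambda}{16}.$$

**Step 2: $Z_t$ is large.** Let $n_*$ count the good $u$ with $I_{u-1,1}\le t$. Whether $u$ is good depends only on samples drawn at times at least $u$. Given those samples, $I_{u-1,1}\le t$ has probability $t/(u-1)$. Applying (E) for decreasing $u$ shows that whp $n_*\ge t\sqrt\Lambda/64$.

Condition on all the variables $\max(I_{u,a},t)$. They determine $n_*$ and every $Z_u$ with $u>t$. At times $u\ge t$, the samples known to be at most $t$ remain independent and uniform on $\{1,\dots,t\}$. By (5), with the cut at time $t$,

$$Z_t=\text{constant}+g\sum_{u\ge t}\sum_a1_{\{I_{u,a}=t\}}Z_{u+1}.$$

The summands are conditionally independent. Among them, $n_*$ take two values, each with probability at least $1/t$. These values are at distance at least $4R$, where

$$R=|gz|\,t_2^{-\sigma}/8=v^{-1}(v/t)^\sigma\,T^{o(1)}.$$

For at least half of these summands, the same coordinate, real or imaginary, separates the two values by more than $2R$. By (KR), the conditional probability that $|Z_t|\le R$ is at most $C\sqrt{t/n_*}$. Hence $|Z_t|>R$ whp.

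**Step 3: from the mean to dispersion.** By (9), (20) and Markov's inequality, there is a deterministic $K=T^{o(1)}$, with $K\ge1$, such that whp

$$\frac1{pv}\sum_{i\le pv}|X_i|^\beta\le(KR)^\beta.$$

Fix a realization where this holds and $|Z_t|>R$. Draw $\zeta,\zeta'$ independently from the list $X_1,\dots,X_{pv}$, and write $\mathsf E$ for expectation over these draws. Put $\omega=|Z_t|/Z_t$ and $D=|\operatorname{Re}(\omega(\zeta-\zeta'))|$.

Restricting the index of $\zeta'$ to be at most $v$ shows that $\mathsf ED\ge|Z_t|/p\ge R/3$. Also $\mathsf ED^\beta\le(2KR)^\beta$. With $K'=(6(2K)^\beta)^{1/(\beta-1)}=T^{o(1)}$, it follows that

$$\mathsf E[D;\,D>K'R]\le R/6,\qquad\text{and so}\qquad \mathsf E[D^2;\,D\le K'R]\ge R^2/36.$$

Take $\xi=\omega/(K'R)$. Since $1-\cos x\ge x^2/4$ on $[0,1]$,

$$\frac{2F_{pv}(\xi)}{pv}\ge1-\Big|\frac{\Phi_{pv}(\xi)}{pv}\Big|^2=\mathsf E\Big[1-\cos\frac{D}{K'R}\Big]\ge\frac1{144K'^2}.$$

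Apply Proposition 2 at time $pv$, with $\gamma=1-y'$ and with its parameter $\beta$ equal to $1$. This is allowed because $\beta_*>1$ implies $H(1)>1$. Whp,

$$|X_T|\ge R\,T^{y'M'(1)-\varepsilon/2}=T^{\theta_D+O(y')-\varepsilon/2+o(1)}.$$

Choosing $y'$ small proves the claim when $\mu\ne1$.

Finally, $\mu=1$ means $\lambda=\frac12$. The variable $X_T$ is a polynomial in $\lambda$ with nonnegative coefficients, so it is at least its value at any $\lambda'\in(0,\frac12)$. The hypotheses persist for $\lambda'$ near $\frac12$. Letting $\lambda'\uparrow\frac12$ completes the proof. ∎

## A.5 Putting it all together

*Proof of Theorem 1.* Fix $\varepsilon>0$. Lemma 2 and Markov's inequality give $|X_T|\le T^{\theta_1+\varepsilon}$ whp. If $\beta_*\le1$, then $\Theta=\theta_1=\theta_2$, so this is the required upper bound.

If $\beta_*>1$, then $\theta_1=yr/(1-r)-1\ge\theta_D$, so $\Theta=\max(\theta_2,\theta_D)$. Take $\beta=\min(2,\beta_*)$. Unrolling (2) and applying Minkowski's inequality gives

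$$(\mathbb E|X_T|^\beta)^{1/\beta}\le r^{T-t}+\sum_{u=t}^{T-1}r^{T-u}\Big(\frac{Q_u}{u}\Big)^{1/\beta}\le r^{T-t}+C\Big(\frac{Q_T}{T}\Big)^{1/\beta}.$$

By (9), this is at most $T^{\Theta+o(1)}$. Markov's inequality again gives the upper bound.

For the lower bound, combine Lemma 5 with Proposition 2, taking $v=t_2$, $y'=y$ and $\gamma=0$. For every $\beta<\beta_*$, whp,

$$|X_T|\ge T^{\,yM'(\beta)+\frac12(yH(\beta)-1)-\varepsilon}.$$

Apart from $\varepsilon$, this exponent equals $\theta(\beta_*)$ at $\beta=\beta_*$ and $\theta(2)$ at $\beta=2$. Letting $\beta\uparrow\min(2,\beta_*)$ gives the lower exponent $\theta_2$. If $\Theta>\theta_2$, then $\beta_*>1$ and $\Theta=\theta_D$, so Proposition 3 applies.

Since $V$ is diagonalizable, $\|ds_T/dh_t\|$ is comparable to the maximum of $|X_{T+1}|$ over its finitely many eigenvalues. ∎

*Proof of Theorem 2.* Lemma 2 and Markov's inequality give the upper exponent $\theta(\beta)$ for every $\beta\le1$. For $\lambda=r$ we have $\theta_D=\theta(1)\ge\theta_1$, so Theorem 1 gives $\Theta=\theta_1$.

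If $t\le T/2$ and $T/t=T^{o(1)}$, Lemma 2 gives the upper exponent $-1/\beta$. Here $\beta$ can be arbitrarily small. ∎

*Proof of Corollary 1.* (i) For $\beta\ge1$ we have $\theta(\beta)>-1$. Hence $\theta_2\ge-1$ if and only if $\theta_1\ge-1$, and likewise with strict inequalities. Since $\theta_2\le\Theta\le\theta_1$ and $M$ increases with $r$, only the spectral radius matters.

The condition is thus $yM(\beta)\ge1-\beta$ on $(0,1)$, which rearranges to $\kappa\ge\kappa_1$. If $\kappa>\kappa_1$, the inequality is strict for every $\beta$. The minimum of $\theta$ is attained, so it exceeds $-1$.

For the asymptotics, put $B=(r^{-1}-1)/y$ and $x=1-\beta$. Then $\ln\kappa_1\le\sup_{x>0}\ln(Bx)/x=B/e$. At $x=e/B$ we have $r^{-\beta}-1=(r^{-1}-1)(1+O_r(x))$, which gives $\ln\kappa_1\ge B/e-O_r(1)$.

(ii) The dense exponent is $\theta(1)$ and the sampled exponent is $\theta_1$. They agree exactly when $yH(1)\ge1$. The claim follows from

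$$H(1)=\frac r{1-r}\Big(1+\ln\kappa+\frac{\ln(1/r)}{1-r}\Big).$$

(iii) For each eigenvalue, $|\lambda|^2>\kappa/(\kappa+1)$ is equivalent to $M(2)>1$. In that case $H(2)>1$, so $\Theta\ge\theta_2=\theta(2)>0$. If $\sigma>1$, then $H(1)>M(1)\ge\sigma>1$, so $\Theta\ge\theta_D>0$. If neither condition holds, then $\Theta\le\max(\theta(2),\theta_D)\le0$. ∎
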